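# No exponential neighborhood for the Quadratic Assignment Problem can be searched in polynomial time, unless NP = RP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deĭneko and Woeginger proved that the Quadratic Assignment Problem (QAP) is NP-hard over several particular exponential neighborhoods. They conjectured that, if P ≠ NP, only neighborhoods of polynomial size can be searched in polynomial time. We show that size alone forces hardness. Unless NP = RP, *no* neighborhood with at least $2^{n^\varepsilon}$ permutations, for fixed $\varepsilon>0$, can be searched in polynomial time, and one cannot even test local optimality in polynomial time. The proof is a single randomized reduction that knows nothing about the structure of the neighborhood.

Under stronger assumptions on Max Cut, every searchable neighborhood has at most quasi-polynomial size. For dynamic programs that only add and minimize cost terms, the conjectured polynomial bound holds unconditionally. The conjecture in its literal form remains open, and we prove two results that explain the remaining obstacles.

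**Key words.** neighborhood – local search – Quadratic Assignment Problem – randomized reduction – hashing – dynamic programming

## 1. Introduction

An instance of the *Quadratic Assignment Problem* in Koopmans–Beckmann form consists of two $n\times n$ matrices $A=(a_{ij})$ and $B=(b_{ij})$. The task is to minimize

$$\mathrm{QAP}(A,B,\pi)=\sum_{i=1}^n\sum_{j=1}^n a_{\pi(i)\pi(j)}\,b_{ij} \tag{1}$$

over the set $S_n$ of permutations of $[n]=\{1,\dots,n\}$. The Travelling Salesman Problem (TSP) is the case where $B$ is the adjacency matrix of a directed cycle.

**Neighborhoods.** Following Deĭneko and Woeginger [3], we describe a neighborhood $\mathcal N$ by one set $\mathcal N_n\subseteq S_n$ for each $n$. The neighbors of $\pi$ are the permutations $\pi\circ\phi$ with $\phi\in\mathcal N_n$. We call $\mathcal N$ *searchable* if a cheapest neighbor can be found in polynomial time.

The TSP has many searchable neighborhoods of exponential size. The QAP, by Theorems 8–10 of [3], is NP-hard over each of the neighborhoods TWIN, ASSIGN, PYRAMID, PYRAMID-CV, TWISTED and JORDAN. The proofs depend on the structure of these six neighborhoods. Conjecture 1 of [3] predicts that structure is irrelevant: if P ≠ NP, then every neighborhood that is searchable for the QAP has polynomial size.

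**Results.** We replace the six examples by a theorem about all neighborhoods. A local optimality test for *any* set of $M$ permutations in $S_n$ lets us solve weighted Max Cut on $\lfloor\log M/(8\log^2 n)\rfloor$ vertices in randomized polynomial time (Theorem 1, for $n\ge24$). Hence no neighborhood of size $2^{n^\varepsilon}$ is searchable unless NP = RP. Stronger assumptions on Max Cut lower the size bound to $2^{(\log n)^{O(1)}}$ and to $n^{O(\log n)}$. Without any assumption, a dynamic program that only adds and minimizes cost terms needs at least $M/2$ operations to search $M\ge2$ permutations.

These results stop short of the literal conjecture in two respects. We assume NP ≠ RP in place of P ≠ NP, and for general algorithms we do not cover sizes between polynomial and $n^{O(\log n)}$. As in [3], neighborhoods do not depend on the input matrices.

**Organization of the paper.** Section 2 reviews earlier work and Sect. 3 fixes notation. The hardness results are stated in Sect. 4 and proved in Appendix A. Section 5 examines the assumptions, with proofs in Appendix B. Section 6 lists what remains open.

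## 2. Some known results on large neighborhoods

Gutin and Yeo [6] proved that, unless NP ⊆ P/poly, a searchable neighborhood for the asymmetric TSP cannot have $\beta(n-k)!$ tours, for fixed $k$ and $\beta>0$. This carries over to the QAP, and it is the only earlier bound of this kind for arbitrary QAP neighborhoods that we know of. Ahuja, Jha, Orlin and Sharma [1] explore very large QAP neighborhoods heuristically. Woods and Punnen [18] study particular neighborhoods for the quadratic TSP.

The idea that a large feasible set must contain a hard subproblem, because it shatters many coordinates, was used in mechanism design by Papadimitriou, Schapira and Singer [14]. Our Theorem 3 applies this idea through the following lemma. A set $F$ of functions $[n]\to[k]$ *shatters* $P\subseteq[n]$ if there are values $v_p^0\ne v_p^1$, $p\in P$, such that for every $y\in\{0,1\}^P$ some $f\in F$ satisfies $f(p)=v_p^{y_p}$ for all $p\in P$.

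**Proposition 1.** *(Natarajan [13]; see [16, Lemma 29.4]) If $F$ shatters no set with more than $D$ elements, then $|F|\le n^Dk^{2D}$.* □

The lemma does not say how to find a shattered set. Ajtai [2] and Micciancio [12] developed randomized substitutes for such lemmas, in which a random matrix maps a large family of 0-1 vectors onto a set containing a cube. Micciancio's version requires more than $h!$ vectors of weight $h$, which is impossible when $h$ is proportional to the dimension. Our Theorem 2 is a substitute that assumes only a lower bound on the size of the family. Its proof adapts the collision argument behind the leftover hash lemma of Impagliazzo, Levin and Luby [7]. We also use the isolation technique of Valiant and Vazirani [17].

The counting argument in Theorem 4 goes back to Schnorr [15] and to the Sidon set method of Gashkov and Sergeev [5]. See Jukna [9] for its use against dynamic programs. The new point there is that the inputs are products $a_{uv}b_{ij}$ and cannot be varied independently.

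## 3. Basic definitions

Logarithms are binary, and inputs of algorithms are integers written in binary. If a neighborhood is undefined for some $n$, we put $\mathcal N_n=\{\mathrm{id}\}$. After permuting the rows and columns of $A$, the current permutation may always be taken to be the identity.

The *improvement problem* for a set $\Pi\subseteq S_n$ asks, given $A$ and $B$, whether some $\pi\in\Pi$ has $\mathrm{QAP}(A,B,\pi)<\mathrm{QAP}(A,B,\mathrm{id})$. For a searchable neighborhood this problem is solvable in polynomial time.

A neighborhood is *large* if there is an $\varepsilon>0$ such that, for all sufficiently large $m$, some $n\in[m,2m]$ satisfies $|\mathcal N_n|\ge2^{n^\varepsilon}$. Every exponential neighborhood is large, even if it is defined only for even $n$.

An instance of MAX CUT on $d$ vertices consists of integers $c_{kl}$ for $1\le k<l\le d$ and an integer $\theta$. It asks whether

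$$q(y)=\theta-\sum_{k<l}c_{kl}(y_k-y_l)^2 \tag{2}$$

is negative for some $y\in\{0,1\}^d$. The problem is NP-complete already in the *unweighted* case $c_{kl}\in\{0,1\}$ [4]. For a polynomial $f$, we write $\|f\|$ for the sum of the absolute values of its coefficients.

## 4. Large neighborhoods: hardness for the QAP

### 4.1. Neighborhoods that are given by an oracle

The following is our main result.

**Theorem 1.** *There is a randomized algorithm that receives an integer $n\ge24$, an instance of MAX CUT on $d$ vertices, and an oracle for the improvement problem of an unknown set $\Pi\subseteq S_n$, and that has the following properties.*

(i) *Its running time is polynomial in $n$ and in the length of the instance.*

(ii) *It never accepts a no-instance.*

(iii) *If $\log|\Pi|\ge8d\log^2n$, it accepts every yes-instance with probability at least $1/2$.*

*In every query, $A$ is symmetric and non-negative, and $B=bb^T$ for a 0-1 vector $b$.* □

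**Corollary 1.** *Unless NP = RP, the improvement problem of a large neighborhood cannot be solved in polynomial time. In particular, no exponential neighborhood is then searchable for the QAP.* □

For smaller neighborhoods we need a quantitative assumption. Let $0<\delta\le1$ be rational.

> $H(\delta)$: There is a $\gamma>0$ such that no randomized algorithm with one-sided error and running time $2^{\gamma d^\delta}\cdot\mathrm{poly}(\text{input length})$ solves MAX CUT on $d$ vertices for infinitely many $d$.

**Corollary 2.** *Under $H(\delta)$, every neighborhood whose improvement problem is solvable in polynomial time satisfies $\log|\mathcal N_n|=O((\log n)^{2+1/\delta})$.* □

We do not use the Exponential Time Hypothesis, whose refutation was announced in 2026. The new algorithms take time $2^{O(s/\sqrt{\log s})}$ on sparse instances with $s$ variables (see [8, Theorem 2.1]) and do not reach dense instances (see [11]). To our knowledge, even $H(1)$ has not been refuted.

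The main tool for Theorem 1 is the next statement. It says that a random integer image of any large set of 0-1 vectors is likely to contain a prescribed vertex of the unit cube placed at a random image point.

**Theorem 2.** *Let $n\ge2$, $d\ge1$, and let $X\subseteq\{0,1\}^n$ satisfy $|X|\ge(23nd)^{2d}$. Let $R$ be the power of two with $8nd^2\le R<16nd^2$. Choose $x\in X$ and $W\in\{-R,\dots,R-1\}^{d\times n}$ uniformly and independently. Then for every $y\in\{0,1\}^d$,*

$$\Pr\big[\,Wx'=Wx+y\ \text{ for some }x'\in X\,\big]\ge\tfrac12 .$$

□

### 4.2. Neighborhoods that are searched for 0-1 matrices

The queries in Theorem 1 contain numbers with polynomially many bits. If the reduction may use advice about the neighborhood, then 0-1 matrices suffice, and one logarithmic factor disappears.

**Theorem 3.** *Suppose that $\mathcal N$ can be searched in polynomial time whenever $A$ and $B$ are symmetric 0-1 matrices.*

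(i) *If $\mathcal N$ is large, then NP ⊆ P/poly.*

(ii) *If unweighted MAX CUT on $d$ vertices needs Boolean circuits of size $2^{\gamma d}$, for some $\gamma>0$ and all large $d$, then $|\mathcal N_n|\le n^{O(\log n)}$.* □

### 4.3. Neighborhoods that are searched by dynamic programming

The TSP algorithms in Theorems 3, 4 and 6 of [3] compute the optimal value from the distances by a fixed sequence of additions and minimizations. The analogue for the QAP is a *$(\min,+)$-circuit*. Its sources carry products $a_{uv}b_{ij}$ or the constant $0$, and every other gate computes the sum or the minimum of two earlier gates. In this model the conjectured polynomial bound holds with no assumption.

**Theorem 4.** *Let $\Pi\subseteq S_n$ with $|\Pi|\ge2$. A $(\min,+)$-circuit that computes $\min_{\pi\in\Pi}\mathrm{QAP}(A,B,\pi)$ for all matrices with positive real entries has at least $|\Pi|/2$ minimum gates.* □

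## 5. Large neighborhoods: the role of the assumptions

Theorem 1 has a converse, up to the factor $8\log^2n$ and the use of random bits.

**Theorem 5.** *Let the integer $d(n)\le n/2$ be computable in time polynomial in $n$. Suppose that MAX CUT on $d(n)+1$ vertices can be solved deterministically in time polynomial in $n$ and the input length. Then some neighborhood with $|\mathcal N_n|=2^{d(n)}$ is searchable for the QAP.* □

For example, suppose that MAX CUT can be solved in time $2^{d/s(d)}\cdot\mathrm{poly}(\text{input length})$, where $s$ is non-decreasing, unbounded and computable in polynomial time. For large $n$, let $d(n)$ be the largest $d\le n/2$ with $(d+1)/s(d+1)\le\log n$. Then $d(n)/\log n\to\infty$, and Theorem 5 gives a searchable neighborhood of superpolynomial size. A proof of the literal conjecture would therefore rule out all such subexponential algorithms from P ≠ NP alone.

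The random bits in Theorem 1 cannot be removed either, unless NP = RP. This holds even for neighborhoods that contain half of all permutations.

**Theorem 6.** *Suppose that one deterministic polynomial time oracle algorithm decides MAX CUT whenever its oracle returns QAP minimizers over a neighborhood with $\mathrm{id}\in\mathcal N_n$ and $|\mathcal N_n|\ge n!/2$ for all $n$. Then NP = RP.* □

Theorem 6 does not exclude deterministic reductions that are tailored to the neighborhood.

## 6. Discussion

Unless NP = RP, the hardness found in [3] is shared by every exponential neighborhood. More precisely, Theorems 1 and 5 tie the largest searchable size to the complexity of MAX CUT, up to randomization and a factor $O(\log^2n)$ in the exponent. Two questions remain.

**Open Problem 1.** *Does a standard complexity assumption exclude all searchable neighborhoods whose size is superpolynomial but at most $n^{O(\log n)}$?*

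**Open Problem 2.** *Does Corollary 1 remain true, under NP ≠ RP alone, when $A$ and $B$ are restricted to 0-1 matrices?*

## A. Appendix: Proofs of the hardness theorems

**Proof of Theorem 1.** The proof has four steps. The last one uses Theorem 2, which is proved independently below.

*Step 1: From permutations to 0-1 vectors.* For $P\subseteq[n]$, let $e\in\{0,1\}^n$ be the incidence vector of $P$. Let $X_P$ be the set of incidence vectors of the sets $\pi(P)$ with $\pi\in\Pi$. If $B=ee^T$ and $x$ is the incidence vector of $\pi(P)$, then

$$\mathrm{QAP}(A,B,\pi)=\sum_{i,j\in P}a_{\pi(i)\pi(j)}=x^TAx .$$

Let $g$ be an integer polynomial of degree at most two. Since $x_i^2=x_i$, there is a symmetric integer matrix $A$ with $x^TAx=2(g(x)-g(0))$ on $\{0,1\}^n$. Adding a constant to all entries makes $A$ non-negative and shifts the costs of all permutations equally. So one oracle call decides whether some $x\in X_P$ has $g(x)<g(e)$.

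Let $L=\lceil\log n\rceil\le\frac43\log n$. For $1\le r\le L$, let $P_r$ consist of those $i\in[n]$ for which the $r$th binary digit of $i-1$ is 1. The sets $\pi(P_1),\dots,\pi(P_L)$ determine all digits of $\pi^{-1}(v)-1$ for every $v$, and hence they determine $\pi$. Thus some $r$ satisfies $|X_{P_r}|\ge|\Pi|^{1/L}$.

The hypothesis of (iii) implies $d\le n$, because $\log|\Pi|\le n\log n$. Under that hypothesis, this index $r$ therefore satisfies

$$|X_{P_r}|\ \ge\ n^{6d}\ \ge\ (24nd)^{2d}\ \ge\ (23nd)^{2d}+1. \tag{3}$$

*Step 2: Sign tests.* Fix $P$ and put $X=X_P\setminus\{e\}$. A *sign test* asks whether a given integer polynomial $f$ of degree at most two is negative somewhere on $X$. We answer it with $n$ oracle calls.

Let $u_i(x)=x_i$ if $e_i=0$, and $u_i(x)=1-x_i$ if $e_i=1$. For $j\in[n]$, define the quadratic polynomial

$$g_j(x)=f(x)+\big(1-u_j(x)\big)\Big((2\|f\|+1)\sum_{i=1}^nu_i(x)-f(e)\Big).$$

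Then $g_j(e)=0$. If $x_j\ne e_j$, then $g_j(x)=f(x)$. If $x_j=e_j$ and $x\ne e$, then $g_j(x)\ge1$, because $|f|\le\|f\|$ on $\{0,1\}^n$. Hence $f$ is negative somewhere on $X$ if and only if $g_j(x)<g_j(e)$ for some $j$ and some $x\in X_P$.

*Step 3: Sampling from $X$.* Let $m\in[n+1]$. Choose $s_0,\dots,s_n$ uniformly and independently from $\{0,\dots,2^m-1\}$, and put $h(x)=s_0+\sum_is_ix_i$. Call $x\in X$ a *root* if $h(x)\equiv0\pmod{2^m}$. Equivalently, $h(x)=j2^m$ for some $j\in\{0,\dots,n\}$.

For all $i\in[n]$ and $j\in\{0,\dots,n\}$, apply a sign test to

$$(h(x)-j2^m)^2-x_i .$$

Set $\hat x_i=1$ if one of the tests for $i$ answers yes, and $\hat x_i=0$ otherwise. Then $\hat x_i=1$ exactly if some root has $x_i=1$. In particular, if there is exactly one root, then $\hat x$ is that root.

Suppose that $2|X|\le2^m<4|X|$. If $X\neq\emptyset$, this holds for one $m\in[n+1]$. The difference of two distinct 0-1 vectors has an entry $\pm1$, so the residues $h(x)\bmod2^m$ are uniform and pairwise independent. Hence every $x\in X$ satisfies

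$$\Pr[\hat x=x]\ \ge\ 2^{-m}\big(1-|X|2^{-m}\big)\ \ge\ \frac1{8|X|}. \tag{4}$$

*Step 4: Embedding the instance.* Choose $W$ as in Theorem 2, independently of Step 3. Put $\ell(x)=W(x-\hat x)\in\mathbb Z^d$. With $q$ from (2) and $K=\|q\|(nR)^2$, apply a sign test to

$$f(x)=q(\ell(x))+K\sum_{k=1}^d\ell_k(x)\big(\ell_k(x)-1\big). \tag{5}$$

On $\{0,1\}^n$ we have $|\ell_k(x)|\le nR$, and so $|q(\ell(x))|\le K$. The sum in (5) is zero if $\ell(x)\in\{0,1\}^d$, and it is at least 2 otherwise. Consequently

$$f(x)<0\quad\Longleftrightarrow\quad\ell(x)\in\{0,1\}^d\ \text{ and }\ q(\ell(x))<0. \tag{6}$$

The algorithm performs Steps 3 and 4 sixteen times, independently, for each $P\in\{P_1,\dots,P_L\}$ and each $m\in[n+1]$. It accepts if one of the tests (5) answers yes. All numbers have polynomial length, which gives (i). Statement (ii) follows from (6).

For (iii), fix $y\in\{0,1\}^d$ with $q(y)<0$. Consider a set $P_r$ that satisfies (3), and the value of $m$ for which (4) holds. By (6), (4) and Theorem 2, a single trial accepts with probability at least

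$$\sum_{x\in X}\frac1{8|X|}\,\Pr_W\big[Wx'=Wx+y\text{ for some }x'\in X\big]\ \ge\ \frac1{16}.$$

All sixteen trials fail with probability at most $(15/16)^{16}<1/2$. □

**Proof of Corollary 1.** Suppose that the improvement problem of a large neighborhood is solvable in polynomial time. Choose a constant $m_0\ge24$ such that the condition defining largeness holds for all $m\ge m_0$, and such that $n^{\varepsilon/2}\ge8\log^2n$ for all $n\ge m_0$.

Given an instance on $d$ vertices, put $m=\max\{m_0,d^{\lceil2/\varepsilon\rceil}\}$. Run the algorithm of Theorem 1 with $\Pi=\mathcal N_n$ for every $n\in[m,2m]$, and accept if some run accepts. No run accepts a no-instance. For at least one of these $n$ we have $\log|\mathcal N_n|\ge n^\varepsilon\ge8d\log^2n$. Thus MAX CUT lies in RP, and NP = RP. □

**Proof of Corollary 2.** There is a constant $c$ such that running the algorithm of Theorem 1 for all $24\le n\le m$ takes time $m^c\cdot\mathrm{poly}(\text{input length})$, including the time for answering its queries. Fix a rational $\beta$ with $0<\beta\le\gamma/c$, and use $m=2^{\lceil\beta d^\delta\rceil}$ on instances with $d$ vertices. The resulting algorithm obeys the time bound in $H(\delta)$ and never accepts a no-instance.

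Suppose that $\log|\mathcal N_n|/(\log n)^{2+1/\delta}$ is unbounded. Then for infinitely many $n$, the number $d=\lceil(\beta^{-1}\log n)^{1/\delta}\rceil$ satisfies $\log|\mathcal N_n|\ge8d\log^2n$. It also satisfies $n\le2^{\beta d^\delta}$. So the algorithm solves MAX CUT for infinitely many $d$, contrary to $H(\delta)$. □

**Proof of Theorem 2.** Put $\Lambda=2nR$. We first treat a single row $w$, chosen uniformly from $\{-R,\dots,R-1\}^n$. For a non-empty set $Y\subseteq\{0,1\}^n$, let $p_Y(v)$ be the fraction of the vectors $x\in Y$ with $w\cdot x=v$. Writing $D=w\cdot(x-x')$ and expanding the squares, we obtain

$$\mathbb E_w\sum_{v\in\mathbb Z}\big(p_Y(v)-p_Y(v+1)\big)^2=\frac1{|Y|^2}\sum_{x,x'\in Y}\Big(2\Pr[D=0]-\Pr[D=1]-\Pr[D=-1]\Big). \tag{7}$$

There are three kinds of terms on the right.

- If $x=x'$, the term equals 2.
- If $x$ and $x'$ differ in exactly one coordinate $i$, then $D=\pm w_i$. The three probabilities are equal, and the term is 0.
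- Otherwise, select two coordinates in which $x$ and $x'$ differ, and condition on all other entries of $w$. Then $D$ is a constant plus two independent variables, each uniform on $2R$ consecutive integers. So $\Pr[D=t]=\max\{0,2R-|t-c|\}/(4R^2)$ for some integer $c$. Consecutive values of this function differ by at most $1/(4R^2)$, and the term is at most $1/(2R^2)$.

Thus (7) is at most $2/|Y|+1/(2R^2)$. Since $-nR\le w\cdot x\le n(R-1)$ and $n\ge2$, at most $\Lambda$ integers $v$ have $p_Y(v)\ne p_Y(v+1)$. The Cauchy–Schwarz inequality gives

$$\mathbb E_w\sum_v|p_Y(v)-p_Y(v+1)|\ \le\ \sqrt{\frac{2\Lambda}{|Y|}+\frac nR}. \tag{8}$$

Now let $\mu_W$ be the distribution of $Wx$ for fixed $W$ and uniform $x\in X$. For $z\in\mathbb Z^d$ define

$$\Delta_W(z)=\sum_{v\in\mathbb Z^d}|\mu_W(v)-\mu_W(v+z)|.$$

Let $\mathbf e_k$ be the $k$th unit vector. Fix all rows of $W$ except the $k$th, which we call $w$. The values of the fixed rows partition $X$ into at most $\Lambda^{d-1}$ non-empty classes $Y$. These classes do not depend on $w$, and

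$$\Delta_W(\mathbf e_k)=\sum_Y\frac{|Y|}{|X|}\sum_v|p_Y(v)-p_Y(v+1)|.$$

By (8) and the concavity of the square root,

$$\mathbb E\,\Delta_W(\mathbf e_k)\ \le\ \sqrt{\frac{2\Lambda^d}{|X|}+\frac nR}\ \le\ \frac1{2d}. \tag{9}$$

The last inequality uses $n/R\le1/(8d^2)$ and $2\Lambda^d/|X|\le2(32/529)^d\le2\cdot16^{-d}\le1/(8d^2)$.

For fixed $W$, the event in the theorem fails with probability

$$\sum_{v:\ \mu_W(v+y)=0}\mu_W(v)\ \le\ \Delta_W(y)\ \le\ \sum_{k=1}^d\Delta_W(\mathbf e_k),$$

by the triangle inequality and the translation invariance of the $\ell_1$-norm. By (9), the expectation of the right-hand side is at most $1/2$. □

**Proof of Theorem 3.** Let $n\ge2$ and $|\mathcal N_n|\ge n^{3d}$. By Proposition 1, $\mathcal N_n$ shatters $d$ positions $p_1,\dots,p_d$, with values $v_k^0\ne v_k^1$ at $p_k$. These $2d$ values are distinct. Indeed, two values that belong to different positions are taken simultaneously by some permutation.

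Put $V=\{v_1^1,\dots,v_d^1\}$. Let $a_{uv}=0$ if exactly one of $u,v$ lies in $V$, and $a_{uv}=1$ otherwise. For a graph $G$ on $[d]$, let $b_{p_kp_l}=b_{p_lp_k}=1$ for every edge $\{k,l\}$, and let all other entries of $B$ be 0.

Each $\pi$ defines the cut $\{k:\pi(p_k)\in V\}$, and $\mathrm{QAP}(A,B,\pi)$ is twice the number of edges that do not cross this cut. By shattering, every cut arises from some $\pi\in\mathcal N_n$. Hence one search of $\mathcal N_n$ finds a maximum cut. The set $V$ and the positions do not depend on $G$, so unweighted MAX CUT on $d$ vertices has circuits of size $n^{O(1)}$.

If $\mathcal N$ is large, then every $d$ admits such an $n$ bounded by a polynomial in $d$. This proves (i). For (ii), take $d=\lfloor\log|\mathcal N_n|/(3\log n)\rfloor$. Either $d$ is below a fixed constant or $2^{\gamma d}\le n^{O(1)}$. In both cases $d=O(\log n)$. □

**Proof of Theorem 4.** Assign to each gate $\tau$ a finite set $F_\tau$ of bilinear forms in $(A,B)$. A source receives its label, a minimum gate the union of the two incoming sets, and a sum gate their sumset. The gate computes the pointwise minimum of $F_\tau$, and all forms have non-negative integer coefficients. Let $F$ be the set at the output, and write $c_\pi$ for the form (1).

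*Claim. Let $\pi,\sigma\in\Pi$, possibly equal. Then $c_\pi\in F$. Moreover, if $f,f'\in F$ and $f+f'=c_\pi+c_\sigma$, then $f\in\{c_\pi,c_\sigma\}$.*

Let $B_0$ have the entries $b_{ij}=ij$. For $\rho\in S_n$, put $z_\rho=(\rho^{-1}(1),\dots,\rho^{-1}(n))^T$. Then $c_\rho(A,B_0)=z_\rho^TAz_\rho$. All vectors $z_\rho$ have the same non-zero coordinate sum and the same norm. So any $z_\rho$ in the span of $z_\pi$ and $z_\sigma$ lies in their affine hull, and therefore equals one of them.

Let $A_0$ be the orthogonal projection onto the orthogonal complement of this span, with 2 added to every entry. Then $A_0$ and $B_0$ have positive entries, and the minimizers for $(A_0,B_0)$ are exactly $\pi$ and $\sigma$. Hence the circuit computes $\min\{c_\pi,c_\sigma\}$ on an open set $U$ that contains $(A_0,B_0)$.

Take first $\sigma=\pi$. The polynomial $\prod_{f\in F}(f-c_\pi)$ vanishes on $U$, so $c_\pi\in F$. If $f+f'=2c_\pi$, then the inequalities $f,f'\ge c_\pi$ on $U$ force $f=c_\pi$.

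Now let $\sigma\ne\pi$, and put $g=f-c_\pi$ and $h=c_\sigma-c_\pi$. By the same argument, $g$ vanishes at every zero of $h$ in $U$. Choose $i$ with $\pi(i)\ne\sigma(i)$, and choose $j\ne i$. The form $h$ contains the monomials $a_{\sigma(i)\sigma(i)}b_{ii}$ and $a_{\sigma(i)\sigma(j)}b_{ij}$, but not $a_{\sigma(i)\sigma(i)}b_{ij}$. So $h$ is not a product of a linear form in $A$ and a linear form in $B$, and thus it is irreducible.

Write $a=a_{\sigma(i)\sigma(i)}$, and write $h=h_1a+h_2$ and $g=g_1a+g_2$, where $h_1,h_2,g_1,g_2$ do not involve $a$. Here $h_1=b_{ii}-b_{kk}$ with $k=\pi^{-1}(\sigma(i))\ne i$, so $h_1(B_0)\ne0$. For all values of the other variables close to $(A_0,B_0)$, the choice $a=-h_2/h_1$ gives a zero of $h$ in $U$. Hence $g_1h_2=g_2h_1$ identically, that is, $gh_1=g_1h$.

Since $h$ is irreducible, the linear form $h_1$ divides $g_1$. Therefore $g=\lambda h$ for a constant $\lambda$, and $f=(1-\lambda)c_\pi+\lambda c_\sigma$. Both $\lambda$ and $1-\lambda$ occur as coefficients of $f$, so $\lambda\in\{0,1\}$. This proves the claim.

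For each $\pi\in\Pi$, fix a derivation tree of $c_\pi$. It is obtained by unfolding the circuit, keeping both children at sum gates and one child at minimum gates. Every occurrence of a gate $\tau$ in this tree gives a decomposition $c_\pi=\alpha+\beta$, where $\alpha\in F_\tau$ is produced by the subtree and $\beta+F_\tau\subseteq F$.

Consider two occurrences $(\alpha,\beta)$ and $(\alpha',\beta')$ of the same gate, in any of the trees. The claim, applied to $\alpha+\beta'$ and $\alpha'+\beta$, shows that $\alpha=\alpha'$ or $\beta=\beta'$. Call a gate *rigid* if all its occurrences have the same $\alpha$. It follows that all occurrences of a non-rigid gate have the same $\beta$.

Sources are rigid, and so is a sum gate with two rigid inputs. The output is not rigid, since $|\Pi|\ge2$. Hence a lowest non-rigid node in the tree of $\pi$ is a minimum gate whose chosen input is rigid. The wire between these two gates determines both $\alpha$ and $\beta$, and so it determines $\pi$. Each minimum gate has two incoming wires, and the bound follows. □

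## B. Appendix: Proofs of the theorems on the assumptions

**Proof of Theorem 5.** Write $d=d(n)$. Let $\mathcal N_n$ consist of all products of subsets of the transpositions $(2k-1,2k)$, $1\le k\le d$. This is a truncated version of TWIN from [3]. Let $y_k\in\{0,1\}$ indicate whether the $k$th transposition is used. Each term of (1) depends on at most two of these variables, so the cost is an integer polynomial of degree at most two in $y$.

Introduce $y_0=0$, and use the identities $2y_ky_l=y_k+y_l-(y_k-y_l)^2$ and $y_k=(y_k-y_0)^2$. They turn twice the cost into a constant minus the weight of a cut in a graph on $\{0,\dots,d\}$ with integer weights. Binary search finds the maximum cut weight. A maximum cut is then found by fixing $y_1,\dots,y_d$ in turn, using large positive or negative weights on the edges $\{0,k\}$. □

**Proof of Theorem 6.** We simulate the oracle. Let $T$ be the polynomial bound on the running time for the given input. Every query has length at most $T$ and dimension at most $T$, and all its costs are integers of absolute value at most $2^{4T}$. There are at most $2^{8T}$ triples $(A,B,t)$ that consist of such a query and such an integer. Call a triple of dimension $n$ *heavy* if at least $n!/(2T)$ permutations have cost below $t$.

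For each $n\le T$, draw a pool consisting of the identity and $20T^2$ independent uniform permutations. With probability at least $1-2^{8T}e^{-10T}>0.9$, every heavy triple has a pool member of cost below $t$. Assume that this happens.

Run the algorithm, and answer each query by the first cheapest member of the pool. Afterwards, define $\mathcal N_n$ by deleting from $S_n$ every permutation that is strictly cheaper than our answer to some query of dimension $n$. No pool member is deleted, so each query deletes fewer than $n!/(2T)$ permutations. Thus $\mathrm{id}\in\mathcal N_n$ and $|\mathcal N_n|\ge n!/2$ for all $n$, and all our answers are minimizers over $\mathcal N$. The output of the algorithm is therefore correct.

Uniform permutations can be generated from fair coins with negligible error. So MAX CUT lies in BPP, and NP ⊆ BPP implies NP = RP (Ko [10]). □
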